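# The Best Regularizer for Teaching Kernel Learners

Claude

*Autonomous unpublished manuscript*

**Abstract**

Penalizing the RKHS norm lowers the teaching dimension (TD) of a kernel learner. We ask how far the TD can be lowered if the penalty may be any function of the hypothesis. For polynomial kernels and the square loss, the optimum is exactly the generic Waring rank. An explicit squared norm attains it, and can save almost a factor of two over the RKHS norm. The matching lower bound assumes nothing about the regularizer, not even measurability. For Gaussian, exponential and Laplacian kernels, every regularizer leaves a dense set of targets with no finite teaching set. The answer changes if a null set of targets may be ignored. For polynomial and Gaussian kernels and any prior, some non-convex regularizer lets almost every target be taught exactly by one correctly labeled example. Convex regularizers gain nothing from this relaxation under nondegenerate Gaussian priors.

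## 1. Introduction

In machine teaching, a teacher who knows a target hypothesis looks for a small training set on which a given learner returns that target. The least size of such a set is the teaching dimension (Goldman & Kearns, 1995). It depends on the learner's inductive bias, which for empirical risk minimization (ERM) is expressed by the regularizer.

**Related Work.** Liu et al. (2016) study linear learners with quadratic penalties, and Kumar et al. (2021) study unregularized kernel perceptrons. Our starting point is Qian et al. (2022), who treat kernel learners with penalties $\Omega(\|\theta\|^2)$. They show that, under the square loss, the TD of a target is the least number of kernel sections needed to express it. For degree-$p$ polynomial kernels on $\mathbb R^d$ this gives $\mathrm{TD}\le\binom{d+p-1}{p}$, while for Gaussian kernels the TD is infinite. In the polynomial case that least number is the real Waring rank, which is at most twice the generic rank (Blekherman & Teitler, 2015).

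For version space learners, the bias is optimized in preference-based teaching (Gao et al., 2017). Teaching under a prior is studied by Hernández-Orallo & Telle (2018).

**Problem & Motivation.** Regularization helps, but the value found by Qian et al. (2022) is the same for every admissible $\Omega$. Any further gain must come from the shape of the penalty. So we ask: ***which regularizer is best for teaching, and how good is it?***

Counting the real parameters in a training set does not settle this. The map from training sets to minimizers need not be smooth. In fact, we show that the training sets of size one can be mapped onto almost all of an infinite-dimensional space.

**Our Contribution.** Let $r$ be the least $m$ such that the combinations of $m$ kernel sections fill an open set.

- We determine the optimal worst-case TD. It equals $r$ for a class of finite-dimensional kernels that includes all polynomial kernels (Theorems 1 and 2). It is infinite for Gaussian, exponential and Laplacian kernels (Theorem 3). The lower bounds hold for every regularizer and every locally Lipschitz loss.
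- For convex regularizers, the lower bound holds for almost every target (Theorem 4).
- For analytic kernels and any prior, a non-convex regularizer brings the TD of almost every target down to one (Theorem 5).

*Table 1.* The least TD under the square loss. "Almost all" refers to a nondegenerate Gaussian prior.

| Regularizers allowed | Targets | Polynomial | Gaussian |
|---|---|---|---|
| $\Omega(\lVert\theta\rVert^2)$ (Qian et al., 2022) | all | maximal rank | $\infty$ |
| arbitrary (this paper) | all | $r$ | $\infty$ |
| convex and continuous (this paper) | almost all | $r$ | $\infty$ |
| arbitrary (this paper) | almost all | $1$ | $1$ |

We know of no earlier bound for non-linear kernel learners that ranges over all regularizers. Section 3 gives the general results and Section 4 specializes them. The proofs are in the appendices.

## 2. Preliminaries

**Basic Definitions.** The input space $\mathcal X\subseteq\mathbb R^d$ is closed, and $k$ is a continuous kernel with reproducing kernel Hilbert space (RKHS) $H\ne\{0\}$. We write $\Phi(x)=k(x,\cdot)$, so that $\theta(x)=\langle\theta,\Phi(x)\rangle$. A *prior* is a Borel probability measure on the separable space $H$.

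**Regularized Empirical Risk Minimization.** Given $D=\{(x_i,y_i)\}_{i=1}^m$, the learner returns
$$\mathcal A(D)=\arg\min_{\theta\in H}\ \sum_{i=1}^m\ell(\theta(x_i),y_i)+R(\theta).$$
The *regularizer* $R:H\to\mathbb R$ is an arbitrary function. Labels may lie in any set, and we assume only that each $\ell(\cdot,y):\mathbb R\to\mathbb R$ is locally Lipschitz. As in Qian et al. (2022), the square loss $(u-y)^2$ and the hinge loss $\max(1-uy,0)$ take real labels.

The set $D$ *teaches* $\theta$ if $\mathcal A(D)=\{\theta\}$. The least size of such a set is $\mathrm{TD}_R(\theta)$, which is $\infty$ if there is none. We put $\mathrm{TD}_R(H)=\sup_\theta\mathrm{TD}_R(\theta)$.

**Rank.** For $X\in\mathcal X^m$ let $S(X)=\operatorname{span}\{\Phi(x_i)\}$. Thus $S(X)^\perp$ consists of the hypotheses that vanish on $X$. Let $H_m=\bigcup_{X\in\mathcal X^m}S(X)$. The *rank* of $g$ is the least $m$ with $g\in H_m$. If $\dim H<\infty$, the *generic rank* $r$ is the least $m$ for which $H_m$ has nonempty interior.

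**Tame Kernels.** We call $k$ *tame* if $\dim H<\infty$ and $\mathcal X,\Phi$ are definable in an o-minimal expansion of the real field. We need two examples: polynomial maps on $\mathbb R^d$, and analytic maps restricted to a cube. We use definable choice, $C^2$ cell decomposition and the basic properties of dimension (van den Dries & Miller, 1996).

**Supergradients.** A vector $g$ is a *proximal supergradient* of $R$ at $\theta$ if, for some $K>0$ and all small $h$,
$$R(\theta+h)\le R(\theta)+\langle g,h\rangle+K\|h\|^2 .$$
We use *Stegall's principle* (Clarke et al., 1998, Chapter 1): if $f$ is continuous and bounded on a nonempty closed bounded subset of $H$, then there are arbitrarily small $\xi\in H$ for which $f-\langle\xi,\cdot\rangle$ attains its maximum on that set.

## 3. A Framework for Arbitrary Regularizers

Say that $X\in\mathcal X^m$ *isolates* $\theta$ if
$$R(\theta+v)>R(\theta)\qquad\text{for all nonzero }v\in S(X)^\perp .$$
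In that case we call $\theta$ *$m$-isolated*.

**Lemma 1** (Isolation). *If $\mathrm{TD}_R(\theta)\le m$, then $\theta$ is $m$-isolated. If $X$ isolates $\theta$, then $S(X)$ contains every proximal supergradient of $R$ at $\theta$, and also $\nabla R(\theta)$ if it exists.*

Each lower bound below finds a direction in $S(X)^\perp$ along which $R$ fails to increase.

### 3.1. Teaching Every Target

Teachability itself forces some regularity on $R$.

**Lemma 2** (Automatic Regularity). *Suppose that every hypothesis in some open ball has finite TD. Then $R$ is Lipschitz on a smaller open ball $B$, and $B$ can be chosen so that the set $G$ of proximal supergradients at points of $B$ is nonempty, bounded, and contained in $H_n$ for some $n$.*

If $G$ is thin in some direction, then $R$ cannot curve upward in that direction.

**Lemma 3** (Flat Direction). *Let $R$ be Lipschitz on an open ball $B$, with $G$ as above. Let $g$ be a proximal supergradient at $\theta\in B$. Suppose that a unit vector $v$ and a constant $C>0$ satisfy*
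$$|\langle q-g,v\rangle|\le C\|q-g\|^2\qquad\text{for all }q\in G. \tag{1}$$
*Then $R(\theta+tv)\le R(\theta)+t\langle g,v\rangle$ for all small $t>0$.*

The proof is a comparison argument of the kind used for viscosity solutions (Crandall & Lions, 1983). The direction $v$ comes from a variant of Terracini's lemma that applies to every definable subset of $H_m$.

**Lemma 4** (Normal Direction). *Let $k$ be tame, let $m<r$, and let $T\subseteq H_m$ be a nonempty definable set of dimension $s$. There is a definable $s$-dimensional $C^2$ submanifold $T^\circ\subseteq T$, open in $T$ and with $\dim(T\setminus T^\circ)<s$, that has the following property. Whenever $X\in\mathcal X^m$ and $g\in T^\circ\cap S(X)$, some unit vector in $S(X)^\perp$ is normal to $T^\circ$ at $g$.*

**Theorem 1** (Lower Bound). *Let $k$ be tame. For every regularizer and every loss, the targets with $\mathrm{TD}_R(\theta)\ge r$ are dense in $H$.*

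To match this bound, we build a penalty that has a subgradient of rank at most $r$ at every point.

**Theorem 2** (An Optimal Regularizer). *Let $\dim H=N<\infty$. There are a basis $g_1,\dots,g_N$ of $H$ and $\delta>0$ such that the strictly convex regularizer*
$$R^*(\theta)=\lambda\Big(\max_j|\langle g_j,\theta\rangle|+\delta\|\theta\|\Big)^2$$
*has $\mathrm{TD}_{R^*}(H)\le r$ under the square loss, for every $\lambda>0$. Under the hinge loss, $\mathrm{TD}_{R^*}(\theta)\le r$ holds throughout any given ball once $\lambda$ is small enough.*

For tame kernels and the square loss, therefore,
$$\min_R\ \mathrm{TD}_R(H)=r .$$

**Remark.** The corners of $R^*$ matter. Suppose that $R$ is differentiable and $R(\theta)\ge c\|\theta\|-c'$ with $c>0$. Every $g$ with $\|g\|<c$ is then a gradient of $R$, because $R-\langle g,\cdot\rangle$ has a minimizer. By Lemma 1, $\mathrm{TD}_R(H)$ is at least the maximal rank. So no such regularizer improves on the squared RKHS norm.

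Lemmas 1–3 also apply in infinite dimension.

**Theorem 3** (Unteachable Targets). *Suppose that, for some functions $w,\psi$ on $\mathcal X$, the functions $w\psi^j$ ($j\ge0$) belong to $H$ and are linearly independent. For every regularizer and every loss, the targets with $\mathrm{TD}_R(\theta)=\infty$ are dense in $H$.*

### 3.2. Teaching Almost Every Target

A dense set of hard targets might have probability zero. Convexity rules this out.

**Theorem 4** (Convex Regularizers). *Let $k$ be tame, $R$ convex and $m<r$. The $m$-isolated hypotheses form a Lebesgue null set. Hence $\mathrm{TD}_R(\theta)\ge r$ for almost every $\theta$, under every loss.*

Without convexity the conclusion fails. Call $k$ *analytic* if $\mathcal X=\mathbb R^d$, $k$ is $C^\infty$, and every $\theta\in H$ is real-analytic. A *slab based at $x$* is a set $\{\theta:\theta(x)\in J\}$, where $J$ is an open interval. A slab restricts only one function value, yet unions of slabs approximate every compact set.

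**Lemma 5** (Covering by Slabs). *Let $k$ be analytic and $\mu$ a prior. Let $C\subseteq H$ be compact, $U\subseteq\mathbb R^d$ nonempty and open, and $\epsilon>0$. Some finite union $W$ of slabs based in $U$ satisfies $C\subseteq W$ and $\mu(W\setminus C)<\epsilon$.*

**Theorem 5** (One Example). *Let $k$ be analytic and $\mu$ any prior. There is a Borel set $E\subseteq H$ with $\mu(E)=1$ such that every $\theta\in E$ has an input $x_\theta$ with*
$$\theta'(x_\theta)\ne\theta(x_\theta)\qquad\text{for all }\theta'\in E\setminus\{\theta\}. \tag{2}$$
*Let $R$ be the indicator function of the null set $H\setminus E$. Under the square loss, every $\theta\in E$ is taught by the single example $(x_\theta,\theta(x_\theta))$. Under the hinge loss, every nonzero $\theta\in E$ is taught by two examples.*

*For each $\epsilon>0$, the same conclusions hold on a compact set $F$ with $\mu(F)>1-\epsilon$, for the continuous regularizer $R=\operatorname{dist}(\cdot,F)^2$.*

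**Remark 1.** Property (2) does not mention a regularizer. It says that deleting a null set from $H$ leaves a class with classical teaching dimension at most one.

**Remark 2.** Lemma 5 and Theorem 5 extend the planar theorems of Davies (1952) and Nikodym (1927). Csörnyei (2001) treats arbitrary measures in the plane, Falconer (1986) treats unrestricted hyperplanes in $\mathbb R^N$, and Chang et al. (2026) treat families of plane curves. Here the normals must come from the $d$-parameter family $\Phi(x)$, while $H$ may be infinite-dimensional. The new step is an induction over derivatives. Yarotsky (2024) proves a result of similar flavor for gradient flow with two parameters.

## 4. Theoretical Case Study

All statements in this section concern the square loss.

### 4.1. Linear and Polynomial Kernels

Let $k(x,x')=\langle x,x'\rangle^p$ on $\mathbb R^d$, and let $N=\binom{d+p-1}{p}$.

**Corollary 1** (Polynomial Kernel). *The minimum of $\mathrm{TD}_R(H)$ over all regularizers is*
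$$r=\begin{cases}d,&p=2,\\ \lceil N/d\rceil+1,&(p,d)\in\{(3,5),(4,3),(4,4),(4,5)\},\\ \lceil N/d\rceil,&\text{otherwise.}\end{cases}$$
*Every convex regularizer needs at least $r$ examples for Lebesgue-almost every target. Some non-convex regularizer needs only one example for Lebesgue-almost every target.*

**Remark.** For $p=1$ the RKHS norm is optimal. In general its TD is at most $2r$ (Blekherman & Teitler, 2015), so no regularizer beats it by more than a factor of two. This factor is sharp. For $d=2$ the maximal real rank is $p$ (Comon & Ottaviani, 2012), whereas $R^*$ needs only $\lceil(p+1)/2\rceil$ examples.

### 4.2. Gaussian Kernel

**Corollary 2** (Gaussian Kernel). *Let $k(x,x')=\exp(-\|x-x'\|^2/2\sigma^2)$ on $\mathbb R^d$.*

1. *Every regularizer leaves a dense set of targets with infinite TD.*
2. *If $R$ is convex and continuous, and $\mu$ is a Gaussian prior whose covariance has infinite rank, then $\mu$-almost every target has infinite TD.*
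3. *For every prior $\mu$, some regularizer has $\mathrm{TD}_R(\theta)\le1$ for $\mu$-almost every $\theta$.*

### 4.3. Exponential and Laplacian Kernels

**Corollary 3** (Exponential and Laplacian Kernels). *For $k(x,x')=\exp(-c\|x-x'\|)$ on $\mathbb R^d$ with $c>0$, every regularizer leaves a dense set of targets with infinite TD.*

Corollaries 2 and 3 extend the impossibility result of Qian et al. (2022) for these kernels from functions of the norm to all functions on $H$.

## 5. Discussion and Conclusion

If every target must be taught, the generic rank is the exact limit of regularization for tame kernels, and a convex penalty reaches it. If a null set may be ignored, one example suffices for analytic kernels, and convexity is what prevents this.

Theorem 5 is an existence result. It uses exact real numbers and global minimization, and we claim no stability under noise. It does show that lower bounds for typical targets must assume something about the regularizer or the precision. Our hinge loss constructions use real labels, and the optimum for labels in $\{\pm1\}$ remains open.

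## A. Proofs for Teaching Every Target

### A.1. Proof of Lemma 1

Let $X$ list the inputs of a teaching set, padded to length $m$. Adding $v\in S(X)^\perp$ to $\theta$ does not change the loss. Since $\theta$ is the unique minimizer, $X$ isolates $\theta$.

If $g$ is a gradient or proximal supergradient at $\theta$ and $v\in S(X)^\perp$, then
$$0\le R(\theta+tv)-R(\theta)\le t\langle g,v\rangle+o(t)$$
for both signs of $t$. So $\langle g,v\rangle=0$, and $g\in S(X)$. ∎

### A.2. Proof of Lemma 2

Let $B_0$ be the given ball. Let $E_n$ be the set of $\theta\in B_0$ for which there are $x_1,\dots,x_n\in\mathcal X$ with $\|x_i\|\le n$ and
$$R(\theta)\le R(\theta')+n\sum_{i=1}^n|\theta(x_i)-\theta'(x_i)|\qquad\text{for all }\theta'\in B_0. \tag{3}$$
Each $\theta\in B_0$ has a teaching set, and the loss is Lipschitz on bounded sets. Hence $B_0=\bigcup_nE_n$. In particular, (3) shows that $R$ is lower semicontinuous on $B_0$.

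Each $E_n$ is closed in $B_0$. Indeed, if $\theta_j\in E_n$ converge to $\theta\in B_0$, pass to a subsequence along which the inputs converge, and take the lower limit in (3). By Baire's theorem, some $E_n$ contains an open ball $B$.

By (3), $R$ is $L$-Lipschitz on $B$ for some $L$, so every element of $G$ has norm at most $L$. Also by (3), each $\theta\in B$ is a local minimizer of $R$ on $\theta+S(X)^\perp$ for some $X\in\mathcal X^n$. The argument of Lemma 1 gives $G\subseteq H_n$.

Finally, take a closed ball in $B$ with center $c$ and radius $\rho$. For some $\|\xi\|\le1$, the function
$$R(\theta)-\frac{L+2}{\rho}\|\theta-c\|^2-\langle\xi,\theta-c\rangle$$
attains its maximum on this ball. Its boundary values are below its value at $c$. The maximum is therefore interior, and $R$ has a proximal supergradient there. ∎

### A.3. Proof of Lemma 3

Put $u(h)=R(\theta+h)-R(\theta)-\langle g,h\rangle$. Near $0$ we have $u(h)\le K\|h\|^2$. By (1), every proximal supergradient $q$ of $u$ at a point near $0$ satisfies
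$$\langle q,v\rangle\le C\|q\|^2. \tag{4}$$

Write $h=z+tv$ with $z\perp v$. Set $A=5K$ and $\beta=32AC$. On the cylinder $Z=\{\|z\|\le\tau,\ 0\le t\le2\tau\}$ define
$$\varphi(h)=A\|z\|^2(1+\beta t)+A\max(t-\tau,0)^2+\epsilon t,\qquad 0<\epsilon\le\tfrac1{4C}.$$
Here $\tau$ is independent of $\epsilon$. It is so small that the two properties of $u$ hold on $Z$, that $2\beta\tau\le1$, and that $A\beta\tau^2+2A\tau\le1/(4C)$.

On the boundary of $Z$ we have $\varphi\ge K\|h\|^2\ge u$. This is clear when $t=0$. On the rest of the boundary, $\varphi\ge A\tau^2$ and $\|h\|^2\le5\tau^2$.

Throughout $Z$,
$$A\beta\|z\|^2+\epsilon\le\partial_t\varphi\le\frac1{2C},\qquad C\|\nabla_z\varphi\|^2\le16CA^2\|z\|^2=\tfrac12A\beta\|z\|^2 .$$
Hence
$$C\|\nabla\varphi\|^2\le\tfrac12\partial_t\varphi+\tfrac12(\partial_t\varphi-\epsilon)=\langle\nabla\varphi,v\rangle-\epsilon/2 .$$
As $\nabla\varphi$ is bounded, the vector $\nabla\varphi(h)+\xi$ violates (4) for all $h\in Z$ once $\|\xi\|$ is small enough.

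Suppose that $u>\varphi$ somewhere in $Z$. By Stegall's principle, there are arbitrarily small $\xi$ for which $u-\varphi-\langle\xi,\cdot\rangle$ attains its maximum on $Z$. For small $\xi$, the maximizer $h$ is interior. Since $\nabla\varphi$ is Lipschitz, $\nabla\varphi(h)+\xi$ is a proximal supergradient of $u$ at $h$. This contradicts (4).

Thus $u\le\varphi$ on $Z$, and $u(tv)\le\epsilon t$ for $0\le t\le\tau$. Let $\epsilon\to0$. ∎

### A.4. Proof of Lemma 4

Cell decomposition gives a definable $s$-dimensional $C^2$ submanifold $M\subseteq T$, open in $T$, with $\dim(T\setminus M)<s$. Consider the definable set
$$M'=\{g\in M:\ \exists X\in\mathcal X^m\text{ with }g\in S(X)\text{ and }T_gM+S(X)=H\}.$$

Suppose that $\dim M'=s$. Choose a witness $X(g)$ definably. By cell decomposition, the maps $g\mapsto\Phi(x_i(g))$ are $C^1$ on some nonempty open subset of $M$ contained in $M'$. The map
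$$(g,a)\mapsto g+\sum_{i=1}^ma_i\Phi(x_i(g))$$
takes its values in $H_m$, because $g\in S(X(g))$. At $a=0$ its derivative has range $T_gM+S(X(g))=H$. So $H_m$ has nonempty interior, contrary to $m<r$.

Hence $\dim M'<s$, and $T^\circ=M\setminus\overline{M'}$ has the required properties. ∎

### A.5. Proof of Theorem 1

Suppose that $\mathrm{TD}_R\le m=r-1$ on an open ball. Take $B$ and $G$ from Lemma 2. Lemma 1 gives $G\subseteq H_m$.

Among the definable sets $T$ with $G\subseteq T\subseteq H_m$, choose one of least dimension. Then $G\not\subseteq T\setminus T^\circ$, so there is $g\in G\cap T^\circ$. Let $\theta\in B$ be a point at which $g$ is a proximal supergradient, and let $X\in\mathcal X^m$ isolate $\theta$. Then $g\in S(X)$, and Lemma 4 gives a unit normal $v\in S(X)^\perp$.

Near $g$, the set $T$ is a $C^2$ manifold with normal $v$ at $g$. So (1) holds for $\|q-g\|\le\rho$, for some $\rho>0$. For $\|q-g\|>\rho$ it holds with $C=1/\rho$.

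Since $\langle g,v\rangle=0$, Lemma 3 gives $R(\theta+tv)\le R(\theta)$ for small $t>0$. This contradicts isolation. ∎

### A.6. Proof of Theorem 2

The set $H_r$ is the union of the compact symmetric sets
$$\Sigma_n=\Big\{\sum_{i=1}^rb_i\Phi(x_i):\ |b_i|\le n,\ \|x_i\|\le n\Big\}.$$
By Baire's theorem, some $\Sigma_n$ has nonempty interior. Choose a basis $g_1,\dots,g_N$ in that interior, and $\delta>0$ such that the closed $\delta$-balls around the $g_j$ lie in $\Sigma_n$.

Let $\nu(\theta)=\max_j|\langle g_j,\theta\rangle|+\delta\|\theta\|$. Equality in the midpoint inequality for $\nu^2$ forces $\nu(\theta)=\nu(\theta')$ and $\|\theta+\theta'\|=\|\theta\|+\|\theta'\|$, and hence $\theta=\theta'$. So $R^*=\lambda\nu^2$ is strictly convex.

The empty set teaches $0$. For $\theta\ne0$, a suitable index and sign make $\pm g_j+\delta\theta/\|\theta\|$ a subgradient of $\nu$ at $\theta$. This vector lies in $\Sigma_n$. Multiplying it by $2\lambda\nu(\theta)$ gives
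$$g=\sum_{i=1}^ra_i\Phi(x_i)\in\partial R^*(\theta),\qquad|a_i|\le2\lambda n\,\nu(\theta).$$

For the square loss, take $y_i=\theta(x_i)+a_i/2$. For the hinge loss, take $y_i=a_i$. In the latter case $y_i\theta(x_i)<1$ for small $\lambda$, uniformly over $\theta$ in a given ball.

In both cases the gradient of the total loss at $\theta$ is $-g$. So $\theta$ is the unique minimizer of the strictly convex objective. ∎

### A.7. Proof of Theorem 3

Suppose that TD is finite throughout an open ball, and take $B,G,n$ from Lemma 2. Write $e_j=w\psi^j$. For $q=\sum_{l\le n}a_l\Phi(x_l)$, the infinite Hankel matrix
$$\mathsf H(q)_{ij}=\langle q,e_{i+j}\rangle=\sum_la_lw(x_l)\psi(x_l)^i\psi(x_l)^j$$
has rank at most $n$.

Choose $g\in G$ for which this rank, $s$, is largest. Let $\Delta\ne0$ be an $s\times s$ minor of $\mathsf H(g)$, with rows $I$ and columns $J$. If $s=0$, take $\Delta=1$. For $j$ larger than all indices in $I\cup J$, let $P_j(q)$ be the minor of $\mathsf H(q)$ with rows $I\cup\{j\}$ and columns $J\cup\{j\}$.

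The polynomial $P_j$ vanishes on the bounded set $G$. By Taylor's theorem, $v_j=\nabla P_j(g)$ satisfies $|\langle q-g,v_j\rangle|\le C_j\|q-g\|^2$ on $G$. Moreover,
$$v_j\in\Delta e_{2j}+\operatorname{span}\{e_i:i<2j\}.$$
So the $v_j$ span an infinite-dimensional space, in which every unit vector satisfies (1) for some $C$.

Let $g$ be a proximal supergradient at $\theta\in B$, and let $X$ isolate $\theta$. As $S(X)^\perp$ has finite codimension, it contains such a unit vector $v$. Lemmas 1 and 3 give $R(\theta+tv)\le R(\theta)$ for small $t>0$, a contradiction. ∎

## B. Proofs for Teaching Almost Every Target

### B.1. Proof of Theorem 4

Let $N=\dim H$. A convex function is differentiable almost everywhere, so it suffices to consider the set $A$ of $m$-isolated points of differentiability. By Lemma 1, $\nabla R(A)\subseteq H_m$.

Suppose that $A$ is not null. Choose a definable $T\subseteq H_m$ of least dimension $s$ such that $\{\theta\in A:\nabla R(\theta)\in T\}$ is not null. Then $s<N$. By minimality, this set remains non-null when $T$ is replaced by $T^\circ$.

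Cover $T^\circ$ by countably many graph patches. We obtain orthonormal coordinates $H=\mathbb R^s\times\mathbb R^{N-s}$, a $C^2$ patch $\gamma(z)=(z,f(z))$ of $T^\circ$ over a closed ball $Z\subseteq\mathbb R^s$, and a number $b$, such that
$$A'=\{\theta\in A:\ \|\theta\|\le b,\ \nabla R(\theta)\in\gamma(Z)\}$$
is not null.

We adapt the parametrization of Minty (1962). On the compact set
$$\Gamma=\{(\theta,z):\ \|\theta\|\le b,\ z\in Z,\ \gamma(z)\in\partial R(\theta)\}$$
put $\pi=D\gamma(z)^{\top}\theta$. For two points of $\Gamma$, monotonicity of $\partial R$ and Taylor's theorem give
$$0\le\langle\gamma(z)-\gamma(z'),\theta-\theta'\rangle\le\langle\pi-\pi',z-z'\rangle+C\|z-z'\|^2 .$$
With $\zeta=\pi+(C+1)z$, it follows that $\|z-z'\|\le\|\zeta-\zeta'\|$. Thus $z$ and $\pi$ are Lipschitz functions of $\zeta$ on the compact set $Z^*$ of values of $\zeta$.

Define a locally Lipschitz map on $Z^*\times\mathbb R^{N-s}$ by
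$$\Psi(\zeta,w)=\big(\pi(\zeta)-Df(z(\zeta))^\top w,\ w\big).$$
For fixed $\zeta$, it is an affine parametrization of $\{\theta:D\gamma(z)^\top\theta=\pi\}$. This set is a translate of the normal space of $T^\circ$ at $\gamma(z)$.

The set $W=\{(\zeta,w):\gamma(z(\zeta))\in\partial R(\Psi(\zeta,w))\}$ is closed, and its sections $W_\zeta$ are convex. Let $W'$ consist of the pairs with $w$ on the boundary of $W_\zeta$. It is Borel, because $W\setminus W'$ is the union over $j$ of the closed sets $\{(\zeta,w):\overline B(w,1/j)\subseteq W_\zeta\}$. Boundaries of convex sets are null. By Fubini's theorem $W'$ is null, and so is $\Psi(W')$.

Pick $\theta\in A'\setminus\Psi(W')$ and let $g=\nabla R(\theta)$. Then $\theta=\Psi(\zeta,w)$ with $\gamma(z(\zeta))=g$ and $w$ interior to $W_\zeta$. Hence $g\in\partial R(\theta+tv)$ for every normal vector $v$ at $g$ and all small $t$.

Let $X\in\mathcal X^m$ isolate $\theta$, and take the normal $v\in S(X)^\perp$ from Lemma 4. The subgradient inequality gives $R(\theta+tv)\le R(\theta)+t\langle g,v\rangle=R(\theta)$, a contradiction. ∎

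### B.2. Proof of Lemma 5

We first need a planar statement. It is a periodic form of the Perron tree, written in digits in the style of Keich (1999).

**Lemma 6.** *For $M\ge1$ and $\epsilon>0$, there are $\delta>0$ and finitely many pairs $(t_\omega,y_\omega)\in\mathbb R^2$ such that $\Delta(a,b)=\min_\omega\operatorname{dist}(a+bt_\omega-y_\omega,\mathbb Z)$ has two properties.*

1. *If $1\le b\le M$, then $\Delta(a,b)\le\delta$ for every $a$.*
2. *If $-M\le b\le0$, then $\{a\in[0,1]:\Delta(a,b)\le3\delta\}$ has measure at most $\epsilon$.*

*Proof.* Fix an integer $n\ge\max(2,16M/\epsilon)$. Put $s_j=jM/n$ and $\delta=2Mn^{-n}$. For $\omega\in\{0,\dots,n-1\}^n$ let
$$t_\omega=-\sum_{j=1}^n\omega_jn^{-j},\qquad y_\omega=\sum_{j=1}^n\omega_jn^{-j}s_j .$$
Then $a+bt_\omega-y_\omega=a-\sum_j\omega_jc_j$, where $c_j=n^{-j}(b+s_j)$.

If $1\le b\le M$, then $nc_1\ge1$ and $0<c_j\le nc_{j+1}$. For any $a\in[0,1)$, choosing the digits greedily leaves a remainder in $[0,c_n)$. Since $c_n\le\delta$, property 1 follows.

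If $-M\le b\le0$, then $|b+s_i|\le M$ for all $i$, and $|b+s_j|\le M/n$ for some $j$. So $|\sum_{i\ge j}\omega_ic_i|\le2Mn^{-j}$. There are $n^{j-1}$ choices for the earlier digits. Modulo 1, the set in property 2 is therefore covered by $n^{j-1}$ intervals of length $16Mn^{-j}$. Its measure is at most $16M/n\le\epsilon$. ∎

*Proof of Lemma 5.* Since $k$ is smooth, each map $\theta\mapsto\partial^\alpha\theta(x)$ is a bounded functional, with norm locally bounded in $x$ (Steinwart & Christmann, 2008, Section 4.3).

Call an open set $O\subseteq H$ *coverable* if, for each compact $Q\subseteq O$ and each $\epsilon>0$, some finite union $W$ of slabs based in $U$ has $Q\subseteq W$ and $\mu(W\setminus O)<\epsilon$. A compact set with an open cover is a finite union of compact sets, each inside one member of the cover. Hence any union of coverable sets is coverable.

A *cell at $x$* is a set
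$$O=\{\theta:\ (D_i\theta)(x)>c_i,\ i=1,\dots,n\},\qquad D_i=\pm\partial^{\alpha_i}.$$
We show that all cells at points of $U$ are coverable, by induction on the weight $\sum_i3^{|\alpha_i|}$. If every $\alpha_i$ is zero, the cell is a slab or is empty. Otherwise we may write $D_1=\partial_eD_0$, where $e$ is a coordinate vector and $D_0$ is a signed derivative of order $|\alpha_1|-1$.

Fix $Q$ and $\epsilon$. Choose $\gamma>0$ with $(D_i\theta)(x)\ge c_i+2\gamma$ on $Q$ for all $i$. Choose a ball $K\supseteq Q$ with $\mu(H\setminus K)<\epsilon$. Put
$$b(\theta)=\frac{(D_1\theta)(x)-c_1}{\gamma},$$
and apply Lemma 6 with $M\ge\max(1,\sup_K|b|)$. For $h>0$ define
$$x_\omega=x+ht_\omega e,\qquad a(\theta)=\frac{(D_0\theta)(x)}{h\gamma},\qquad f_\omega(\theta)=\frac{(D_0\theta)(x_\omega)-ht_\omega c_1}{h\gamma}.$$
By Taylor's theorem, we can fix $h$ so small that every $x_\omega$ lies in $U$ and, for all $\theta\in K$ and all $\omega,i$,
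$$|f_\omega(\theta)-a(\theta)-b(\theta)t_\omega|<\delta,\qquad|(D_i\theta)(x_\omega)-(D_i\theta)(x)|<\gamma. \tag{5}$$

For $\xi\in[0,1]$ let
$$O_\xi=\bigcup_\omega\Big\{\theta:\ \operatorname{dist}(f_\omega(\theta)+\xi-y_\omega,\mathbb Z)<2\delta,\ \ (D_i\theta)(x_\omega)>c_i+\gamma\text{ for all }i\ge2\Big\}.$$
This is a union of cells at the points $x_\omega$. In each of them, the condition of order $|\alpha_1|$ is replaced by two conditions of order $|\alpha_1|-1$. The weight drops, so $O_\xi$ is coverable. By (5) and property 1, $Q\subseteq O_\xi$ for every $\xi$.

Now let $\theta\in(K\cap O_\xi)\setminus O$. By (5), $\theta$ satisfies the conditions of $O$ with $i\ge2$. It must therefore fail the first, so $b(\theta)\le0$. Again by (5), $\Delta(a(\theta)+\xi,b(\theta))\le3\delta$. For fixed $\theta$, property 2 confines $\xi$ to a set of measure at most $\epsilon$.

By Fubini's theorem, some $\xi$ has $\mu((K\cap O_\xi)\setminus O)\le\epsilon$. Coverability of $O_\xi$ then gives $W\supseteq Q$ with $\mu(W\setminus O)<3\epsilon$. This completes the induction.

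Finally, fix $x_0\in U$. The sets
$$V_n=\bigcup_{\theta\in C}\big\{\theta':\ |\partial^\alpha\theta'(x_0)-\partial^\alpha\theta(x_0)|<1/n\ \text{ for all }|\alpha|\le n\big\}$$
are unions of cells, contain $C$, and decrease with $n$. By compactness, a point of $\bigcap_nV_n$ has the same Taylor series at $x_0$ as some point of $C$. By analyticity, the two are equal. Hence $\mu(V_n\setminus C)\to0$, and coverability of $V_n$ proves the lemma. ∎

### B.3. Proof of Theorem 5

Replacing $\mu$ by its average with the point mass at $0$, we may assume that every set of full measure contains $0$.

Fix a compact set $C\subseteq H$. We construct a tree with finitely many nodes at each level. A node is a pair $(Q,U)$, where $Q\subseteq C$ is compact and $U\subseteq\mathbb R^d$ is a closed ball of positive radius. The root is $C$ together with any such ball.

Given level $n-1$, split the set $Q$ of each node $(Q,U)$ into finitely many compact pieces $Q'$ of diameter at most $1/n$. By Lemma 5, cover each $Q'$ by a finite union $W$ of slabs based in the interior of $U$. Make the excesses $W\setminus Q'$ so small that their union $Z_n$, taken over the whole level, has $\mu(Z_n)\le2^{-n}$.

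Split each $Q'$ further into finitely many compact pieces $Q''$, each inside one slab $\{\theta:\theta(x)\in J\}$ of $W$. The values $\theta(x)$ for $\theta\in Q''$ form a compact subset of $J$, and $\Phi$ is continuous. So there is a closed ball $U''\subseteq U$ around $x$ such that
$$\theta\in Q'',\quad x'\in U'',\quad\|\theta'\|\le n,\quad\theta'(x')=\theta(x') \tag{6}$$
together imply $\theta'(x)\in J$. Then $\theta'\in W\subseteq Q'\cup Z_n$. Thus (6) implies
$$\|\theta'-\theta\|\le1/n\quad\text{or}\quad\theta'\in Z_n. \tag{7}$$
The pairs $(Q'',U'')$ are the children of $(Q,U)$.

The Borel set $Z(C)=\limsup_nZ_n$ is null, by the Borel–Cantelli lemma. For $\theta\in C$, choose an infinite branch whose compact sets all contain $\theta$. Let $x_\theta$ be a common point of the nested balls on this branch. If $\theta'\notin Z(C)$ and $\theta'(x_\theta)=\theta(x_\theta)$, then (7) gives $\|\theta'-\theta\|\le1/n$ for all large $n$. Hence $\theta'=\theta$.

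Since $\mu$ is tight, there are compact sets $C_j$ whose union has full measure. The set
$$E=\bigcup_jC_j\ \setminus\ \bigcup_jZ(C_j)$$
is Borel, has full measure, and satisfies (2).

Let $R\ge0$ be any regularizer whose zero set $F$ is contained in $E$, and let $\theta\in F$. With the square loss and the example $(x_\theta,\theta(x_\theta))$, the objective is nonnegative. By (2), it vanishes only at $\theta$.

For the hinge loss and $\theta\ne0$, put $c=\theta(x_\theta)$. Then $c\ne0$ by (2), because $0\in E$. Use the examples $(x_\theta,1/c)$ and $(x_\theta,-1/(2c))$. With $s=\theta'(x_\theta)/c$, the total loss of $\theta'$ is
$$\max(1-s,0)+\max(1+s/2,0),$$
whose unique minimum is at $s=1$. So $\theta$ is again the unique minimizer of the objective.

Taking $F=E$, or a compact $F\subseteq E$ with $\mu(F)>1-\epsilon$, gives both regularizers in the statement. ∎

## C. Proofs in Section 4

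**Proof of Corollary 1.** The kernel is tame and analytic, so Theorems 1, 2, 4 and 5 apply. In Theorem 5 we take a nondegenerate Gaussian prior. It remains to compute $r$.

By Sard's theorem and the submersion theorem, $H_m$ has nonempty interior exactly when the map $(a_i,x_i)_{i\le m}\mapsto\sum_ia_i\langle x_i,\cdot\rangle^p$ has a Jacobian of rank $N$ somewhere. This condition is the same over $\mathbb R$ and over $\mathbb C$. So $r$ is the Waring rank of a generic complex form of degree $p$ in $d$ variables. The theorem of Alexander & Hirschowitz (1995) states that this rank is given by the displayed formula. ∎

**Proof of Corollary 2.** The Gaussian kernel is analytic, and its RKHS contains $e^{-\|x\|^2/2\sigma^2}x_1^j$ for all $j$ (Steinwart & Christmann, 2008, Section 4.4). Parts 1 and 3 follow from Theorems 3 and 5.

For part 2, let $A_n$ be the set of hypotheses isolated by $n$ inputs from $[-n,n]^d$. By Lemma 1, it suffices to show that each $A_n$ is $\mu$-null.

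Let $V$ be spanned by more than $n(d+1)$ orthonormal eigenvectors of the covariance with positive eigenvalues. Then $\mu$ is the product of a measure on $V^\perp$ and an absolutely continuous measure on $V$. Define $A_n'\supseteq A_n$ by requiring the isolation inequality only for $v\in V$.

The pairs $(\theta,X)$ that violate this weaker requirement form an $F_\sigma$ set, because $R$ is continuous and $V\setminus\{0\}$ is $\sigma$-compact. So $A_n'$ is the projection of a Borel set, and is $\mu$-measurable.

On the cube, $V$ is the RKHS of a tame kernel, whose feature map is the orthogonal projection of $\Phi$ onto $V$. Its generic rank exceeds $n$, since a smooth image of a set of dimension $n(d+1)$ has empty interior in $V$. For each $\eta\in V^\perp$, Theorem 4 applied to $R(\eta+\cdot)$ shows that the section of $A_n'$ at $\eta$ is null. Fubini's theorem gives $\mu(A_n')=0$. ∎

**Proof of Corollary 3.** The Fourier transform of $e^{-c\|x\|}$ is a multiple of $(c^2+\|\omega\|^2)^{-(d+1)/2}$. So $H$ is the Sobolev space of order $(d+1)/2$ (Wendland, 2005, Chapter 10). It contains $e^{-\|x\|^2}x_1^j$ for all $j$, and Theorem 3 applies. ∎
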